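# Beating Factor Two in Parallel for Restricted Assignment with a Gap in the Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization with restricted assignment on an unbounded number of machines. For every fixed $k$ we give an RNC algorithm of ratio $2-1/\mathrm{poly}(k)$ for the instances in which at most $k$ distinct processing times exceed half of the largest one. The remaining processing times are arbitrary. More generally, for a target $T\ge \mathrm{OPT}$ we obtain makespan $(2-\sigma^{O(1)})T$ whenever an interval of fixed relative length $\sigma$ ending in $[T/2,T]$ contains no processing time. We solve in parallel a linear program whose load constraints are approximate, while its matching constraints have only a constant total error. We then round it with the Lovász Local Lemma. The result still holds if the jobs above the gap have unrelated processing times.

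## 1 Introduction

Rounding a linear program gives the 2-approximation of Lenstra, Shmoys and Tardos [18] for Scheduling Unrelated Parallel Machines. Azar, Panigrahi and Vardi [3] recently showed that no smaller constant is possible under the Almost-Exponential Time Hypothesis. More can be done for *Restricted Assignment*, where each job has one processing time and a set of eligible machines. Svensson [24] proved that its configuration LP has integrality gap below 2, and Jansen and Rohwedder [14] obtained ratio $11/6+\varepsilon$ in quasi-polynomial time. For two job sizes, Chakrabarty, Khanna and Li [8] went below 2 in polynomial time, and their ratio was improved by local search [1, 4].

Parallel algorithms have aimed at the factor 2. Serna and Xhafa [22] gave a $(2+\varepsilon)$-approximation in NC for a fixed number of machines, by a reduction to Positive Linear Programming [19]. (See [7] for the distributed setting.) Two obstacles appear below 2. First, with unit jobs any smaller ratio decides Bipartite Perfect Matching, so a relative error in the matching constraints cannot be tolerated. Second, the rounding in [8] uses constraints $x_{ij}+y_i\le1$, where $y_i$ is the fraction of long jobs on machine $i$. The difficult machines have very small $y_i$, and for them an approximate solver makes these constraints meaningless.

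In this paper we overcome both obstacles when the job sizes have a gap. Suppose that $T\ge\mathrm{OPT}$ and that no processing time lies in $((g-\sigma)T,gT]$, where $\sigma$ is fixed and $g\in[1/2,1]$. We find in RNC a schedule of makespan $(2-\sigma^{O(1)})T$ (Theorem 13). This gives a constant ratio below 2 for any fixed number of job sizes, and also when all sizes are powers of a fixed number (Corollary 14). To our knowledge, such a parallel ratio was not known even for two sizes.

The proof goes as follows. We replace the constraints $x_{ij}+y_i\le 1$ by variables which say where a machine sends its short jobs when it receives a long one. The resulting program has unbounded width, which we reduce to $O(\log N)$ by combining the multiplicative growth of [19, 25] with submodularity, in the spirit of [9]. In the rounding we close a small fraction of the machines to long jobs, so that they can receive extra load. The long jobs are then concentrated on machines which can send load away. As in [5, 8], they are organized by pruning a forest. The use of the Local Lemma for such problems is due to Feige [10] and to [8].

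### Preliminaries

Let $N$ be the input length. Randomized algorithms succeed with high probability. We use three known results.

**Theorem 1.** [15, 21] *Maximum bipartite matchings, and maximum flows of minimum cost with polynomially bounded integer capacities and costs, can be found in RNC.*

**Theorem 2.** [20] *Let polynomially many events be determined by independent fair bits, each event being testable in NC. Write $E'\sim E$ if two events share a bit. Suppose that there are weights $w(E)\in(0,1/2]$ with*
$$\Pr[E]\le \tfrac12\, w(E)\prod_{E'\sim E}(1-w(E')).$$
*Then an assignment avoiding all the events can be found in RNC.*

**Theorem 3.** (Multiplicative weights, see [2]) *Let $\ell_1,\dots,\ell_r$ be affine functions on a convex set. Suppose that for every probability vector $\omega$ an oracle returns a point of the set with $\sum_s\omega_s\ell_s\le\zeta$ and $|\ell_s|\le W$ for all $s$. Then $O(W^2\zeta^{-2}\log r)$ successive calls, with NC computations between them, give a point of the set with $\ell_s\le2\zeta$ for all $s$.*

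## 2 Scheduling with Restricted Assignment

There are $n$ jobs and $m$ machines. Job $j$ has processing time $p_j$ and must be assigned to a machine in a given set $M_j$. The goal is to minimize the largest load.

Fix a rational $\sigma\in(0,1/2]$ and scale so that $T=1\ge\mathrm{OPT}$. We are given $g\in[1/2,1]$ such that, with $\theta=g-\sigma$, every job is either *short* ($p_j\le\theta$) or *long* ($p_j>g$). Let $n_L$ be the number of long jobs. Put
$$\beta=\sigma/20,\qquad \eta=\beta/4 .$$
Two more constants, $\gamma\le\beta^3$ and $\zeta\le\eta/2$, are fixed in Section 4.1.

We round the short sizes down to multiples of $1/\lceil n/\zeta\rceil$. Jobs rounded to zero are put on arbitrary eligible machines at the end. Restoring the true sizes adds at most $\zeta$ to any load.

An *assignment* $x$ is a fractional assignment of all the short jobs to eligible machines. Its loads are $s_i(x)=\sum_jp_jx_{ij}$. A *fractional matching* is a nonnegative vector $a$ on the eligible pairs of machines and long jobs, with total at most 1 at every job and every machine. Let $P$ be the set of vectors $y_i=\sum_ja_{ij}$ arising from fractional matchings. It is the independence polytope of a transversal matroid.

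The next proposition states our target. Its proof is the slot rounding of Shmoys and Tardos [23].

**Proposition 4.** *Let $x$ be an assignment and let $c\in[0,1]^m$. Suppose that some fractional matching covers all the long jobs and puts at most $c_i$ on machine $i$. Then we can find in RNC a schedule in which the load of machine $i$ is at most $1+s_i(x)+\theta c_i$, and at most $\theta+s_i(x)$ if $c_i=0$.*

*Proof.* On machine $i$ line up a virtual piece of length $c_i$ and size $\theta$, followed by pieces of length $x_{ij}$ in nonincreasing order of $p_j$. Cut the line into unit slots. Join each short job to the slots that its pieces overlap. If $c_i>0$, join the first slot to all the long jobs eligible for $i$.

This graph has a fractional matching covering all jobs, so Theorem 1 finds an integral one. The job in any slot after the first is no larger than the average size in the preceding slot. These jobs therefore have total size at most $s_i(x)+\theta c_i$. The job in the first slot has size at most 1, and at most $\theta$ if $c_i=0$. $\square$

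The natural relaxation asks for an assignment $x$ and a vector $y\in P$ with
$$\sum_iy_i=n_L,\qquad s_i(x)+gy_i\le1\quad(i=1,\dots,m). \tag{LP1}$$
Proposition 4 gives load at most $2-\sigma y_i$, which suffices unless $y_i$ is positive and very small. We strengthen (LP1) in order to handle such machines.

By a maximum flow computation, find an assignment $x^0$ with loads at most 1. Put
$$U_i=\{j:x^0_{ij}>1/2\},\qquad q_i=\max\{0,\;p(U_i)-1+g\}.$$
The sets $U_i$ are disjoint, and $q_i\le p(U_i)\le2$. For $j\in U_i$ and $d\in M_j\setminus\{i\}$, a variable $v_{jd}$ is the fraction of $j$ evicted from $i$ to $d$. All other $v_{jd}$ are zero. Write $e_j=\sum_dv_{jd}$. Let $\mathcal K$ be the cone of nonnegative $(y,v)$ such that, for all $i$,
$$e_j\le y_i\quad(j\in U_i),\qquad \sum_{j\in U_i}p_je_j\ge(q_i-\zeta)y_i .$$

The *domain* of the program (LP2) consists of the triples $(f,y,v)$ in which $f$ is an assignment with loads at most 3, $(y,v)\in\mathcal K$, $y\in P$ and $\sum_iy_i\ge n_L-\zeta$. The assignment $f$ describes the situation before the evictions. The constraints of (LP2) are
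$$s_i(f)+\sum_jp_jv_{ji}+(g-q_i)y_i\le1\qquad(i=1,\dots,m),\tag{1}$$
$$e_j\le f_{ij}\qquad(i=1,\dots,m;\ j\in U_i).\tag{2}$$

**Proposition 5.** *(LP2) has a solution $(f^*,y^*,v^*)$ in which $y^*$ is a 0/1 vector with $n_L$ ones and, for all $i$,*
$$\sum_{j\in U_i}p_je^*_j=q_iy^*_i,\qquad \sum_jp_jv^*_{ji}\le1 .$$

*Proof.* An optimal schedule has at most one long job per machine. Let $y^*$ mark the machines that have one. Such a machine $i$ holds short jobs of total size at most $1-g$, so the jobs of $U_i$ scheduled elsewhere have total size at least $q_i$. Choose a common fraction of these jobs whose volume is exactly $q_i$. Let $v^*$ send these fractions to their machines in the schedule, and obtain $f^*$ from the schedule by moving them back to $i$. Then (2) holds, the loads of $f^*$ are at most 3, and the left side of (1) is at most the load of $i$ in the schedule. $\square$

We now relate the solutions of (LP2) to those of (LP1). Given $(x,y)$, call machine $i$ *critical* if $y_i\le\gamma$ and $s_i(x)\ge1-\beta$.

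**Proposition 6.** *Let $(f,y,v)$ lie in the domain of (LP2) and violate each of (1) and (2) by at most $2\zeta$. We can compute in NC an assignment $x$ such that:*

*a) $s_i(x)+(g-\beta)y_i\le1+7\zeta$ for every machine $i$;*

*b) every critical machine $i$ satisfies*
$$\Phi_i:=\sum_jp_jx_{ij}\min\{1-x_{ij},\,y_i/\beta\}\ \ge\ (g-4\beta)y_i .$$

*Proof.* Put $w_{ij}=\max\{0,f_{ij}-e_j\}$ if $j\in U_i$, and $w_{ij}=f_{ij}+v_{ji}$ otherwise. Every job has total at least 1, and we scale it down to 1. Then
$$s_i(w)\le s_i(f)+\sum_jp_jv_{ji}-(q_i-\zeta)y_i+2\zeta\,p(U_i)\le1+7\zeta-gy_i .$$
Hence $x=(1-\beta)w+\beta x^0$ satisfies a).

Let $i$ be critical. For $j\notin U_i$ we have $1-x_{ij}\ge\beta/2\ge y_i/\beta$. So if $\sum_{j\notin U_i}p_jx_{ij}\ge\beta$, then $\Phi_i\ge y_i$.

Otherwise $\sum_{j\in U_i}p_jx_{ij}\ge1-2\beta$. Since $e_j\le y_i$,
$$\sum_{j\in U_i}p_jx_{ij}e_j\ \ge\ (q_i-\zeta)y_i-y_i\sum_{j\in U_i}p_j(1-x_{ij})\ \ge\ (g-2\beta-\zeta)y_i .$$
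For $j\in U_i$ we have $w_{ij}\le1-e_j$, so the minimum in the definition of $\Phi_i$ is at least $(1-\beta)e_j$. Part b) follows. $\square$

## 3 Finding an Approximate Fractional Solution for (LP2)

Theorem 3 cannot be used with an arbitrary linear optimization oracle, because many machines may evict jobs to the same destination. The following oracle avoids this.

**Proposition 7.** *Let $C(y,v)$ be the part involving $y$ and $v$ of a convex combination of the constraints (1) and (2). We can find in RNC a pair $(y,v)\in\mathcal K$ with $y\in P$ such that*
$$C(y,v)\le C(y^*,v^*)+\zeta/2,\qquad \sum_iy_i\ge n_L-\zeta,\qquad \max_d\sum_jp_jv_{jd}=O(\log N).$$

*Proof.* The coefficients of $v$ in $C$ are nonnegative. Also $C\ge-2$ whenever $y\le1$, and $C^*:=C(y^*,v^*)\le2$. Put $\Lambda=5/\zeta$.

*Columns.* A *column* at machine $i$ is an element of $\mathcal K$ whose $y$-part is the $i$-th unit vector. A *pool* $Q$ is a finite list of columns with nonnegative amounts. Let $\mathrm{val}(Q)$ be the minimum of
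$$C(y,v)+\Lambda\Big(n_L-\sum_iy_i\Big)$$
over the combinations $(y,v)$ that have $y\in P$ and use each column at most in its amount. It is enough to build a pool with $\mathrm{val}(Q)\le C^*+\zeta/4$ that sends volume $O(\log N)$ to each machine. Indeed, a combination within $\zeta/4$ of its optimum then has the three properties.

For $z\ge0$ let
$$r(z)=\max\Big\{\sum_i y_i:\ y\in P,\ y\le z\Big\}=\min_A\big(z(A)+\operatorname{rank}(\bar A)\big),$$
where $A$ ranges over the sets of machines. This function is concave. Taking the union and intersection of minimizing sets shows that, for $h\ge0$, the difference $r(z+h)-r(z)$ is nonincreasing in $z$. The greedy algorithm for polymatroids gives
$$\mathrm{val}(Q)=\Lambda n_L-\int_0^\infty r(z^t)\,dt,$$
where $z^t_i$ is the total amount of the columns at $i$ that have $\Lambda-C\ge t$. Consequently:

(∗) The decrease of $\mathrm{val}$ caused by adding a column is concave in its amount, and does not grow when the pool is enlarged.

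*The algorithm.* Start with an empty pool. For each variable $v_{jd}$, let $B_{jd}$ be $1/n$ plus its total over the pool. Put
$$b_d=\sum_jp_jB_{jd},\qquad \Psi=\sum_d\exp(b_d).$$
The algorithm works in phases. A parameter $\Delta$ starts at $\Lambda n+2$ and is multiplied by $0.9$ after each phase. We stop when $\Delta\le\zeta/4$, which happens after $F=O(\log N)$ phases. Put $W=\lceil1+\ln m+2F\rceil$.

Let $\Psi_0$ be the value of $\Psi$ at the start of a phase. The *price* of a pool with total eviction vector $v'$ is
$$\frac{\Delta}{4\Psi_0}\sum_d\exp(b_d)\sum_jp_jv'_{jd}.$$
In one *round* we add to $Q$ a pool $Q'$ with $v'\le B/W$ that minimizes $\mathrm{val}(Q+Q')+\mathrm{price}(Q')$. We allow an additive error $\epsilon$, a sufficiently small inverse polynomial. The phase ends when $\Psi>2\Psi_0$, or after $R=O(\log^2N)$ rounds, with $R$ specified below.

As long as $b_d\le W$, a round increases $b_d$ by at most 1. A phase thus multiplies $\Psi$ by at most $2\exp(1)$. Initially $b_d\le1$, so by induction $b_d\le\ln\Psi\le W$ throughout.

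*Implementing a round.* Unused amounts in $Q'$ can be deleted, and the used columns at one machine can be merged. So $Q'$ needs only one column per machine.

For a given amount $t$ at machine $i$, the least value of cost plus price is found by sorting. Each job keeps its cheapest destinations, within the bounds $B/W$, up to a total fraction $t$. These pieces are then taken in order of cost per unit volume until the volume is at least $(q_i-\zeta)t$. The resulting value is convex in $t$.

A round is therefore a minimum cost flow problem. Flow goes from the long jobs through machines of capacity 1 to a sink, using one arc for each old column and one arc of convex cost for each machine. Each job also has a direct arc of cost $\Lambda$ to the sink. All the data are polynomially bounded. We round them to an inverse polynomial grid and replace the convex arcs by parallel arcs. Theorem 1 then gives accuracy $\epsilon$ in RNC. The final combination is found in the same way.

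*Progress.* We show that $\mathrm{val}(Q)-C^*\le\Delta$ between phases. This holds initially.

Suppose that a phase ends with $\Psi>2\Psi_0$. Since $\exp(t)-1\le2t$ on $[0,1]$, the prices paid add up to at least $\Delta/8$. The empty pool is allowed in every round, so $\mathrm{val}$ has decreased by at least $\Delta/8-R\epsilon\ge\Delta/10$.

Suppose instead that $R$ rounds pass with $\Psi\le2\Psi_0$. Call $(j,d)$ *saturated* in a round if $v'_{jd}\ge B_{jd}/(2W)$. As $1/n\le B_{jd}\le W/p_j$, each pair is saturated in at most $R_0=O(W\log N)$ rounds. Take $R=\lceil2R_0/\zeta\rceil$.

Consider a machine $i$ with $y^*_i=1$. Its evictions in $v^*$ have volume $q_i\le2$, so in some round the saturated pairs carry at most $\zeta$ of this volume. Deleting these pairs leaves a column $\kappa_i$. In that round we could also have added the amount $\nu=1/(2nW)$ of $\kappa_i$. Doing so would therefore have decreased $\mathrm{val}$ by at most $\nu\cdot\mathrm{price}(\kappa_i)+\epsilon$.

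By (∗), adding one unit of every $\kappa_i$ at the end of the phase decreases $\mathrm{val}$ by at most $\sum_i\mathrm{price}(\kappa_i)+m\epsilon/\nu$. Prices only rise during a phase, and $v^*$ sends volume at most 1 to each machine. Hence $\sum_i\mathrm{price}(\kappa_i)\le\Delta/2$. The columns $\kappa_i$ alone form a combination of value at most $C^*$. Thus at the end of the phase
$$\mathrm{val}(Q)-C^*\le\Delta/2+m\epsilon/\nu\le0.9\Delta. \qquad\square$$

**Theorem 8.** *We can find in RNC an assignment $x$ and a vector $y\in P$ with $\sum_iy_i\ge n_L-\zeta$ that satisfy a) and b) of Proposition 6.*

*Proof.* Apply Theorem 3 to (1) and (2) over the domain of (LP2). The oracle minimizes the part involving $f$ within $\zeta/2$ by Theorem 1, and obtains $(y,v)$ from Proposition 7. By Proposition 5 the combined constraint is violated by at most $\zeta$. The width is $O(\log N)$, so $O(\log^3N)$ calls suffice. Now use Proposition 6. $\square$

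## 4 Rounding of the Fractional Solution

Fix $(x,y)$ as in Theorem 8. Our aim is to give every critical machine either no long jobs or a constant amount of spare room.

### 4.1 Two Auxiliary Lemmas

The first lemma is a parallel form of column-sparse rounding (compare [6, 13]). We prove it by the standard method of rounding one bit at a time, with the Local Lemma at each step as in [10].

**Lemma 9.** *Let $A$ be a nonnegative matrix with column sums at most $\tau$, let $z$ have entries in $[0,1]$, and fix $\alpha\in(0,1)$. We can find in RNC a 0/1 vector $Z$ such that, in every row,*
$$|AZ-Az|\le\alpha\,Az+K(\alpha)\tau .$$
*Here $K(\alpha)=c_0\alpha^{-3}$ for an absolute constant $c_0\ge1$.*

*Proof.* Assume $\tau=1$. Given $b\in(0,1)$ and a set $S$ of columns, we first find signs $\chi$ such that every row $a$ satisfies
$$\Big|\sum_{k\in S}a_k\chi_k\Big|\le b\sum_{k\in S}a_k+200\,b^{-3}.\tag{3}$$
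An entry has class $l\ge0$ if it lies in $(2^{-l-1},2^{-l}]$. A column has at most $2^{l+1}$ entries of class $l$. Let $D=\lceil8b^{-2}\ln(256/b^2)\rceil\le50b^{-3}$. In each row, split the entries of class $l$ in the columns of $S$ into blocks of size $n_l=(l+1)D$. The entries left over sum to at most $\sum_ln_l2^{-l}=4D$.

A block is *bad* if its signed sum exceeds $b$ times its sum in absolute value. By Hoeffding's inequality this has probability at most $2\exp(-b^2n_l/4)$. Give the event weight $w_l=b^24^{-l}/64$. The events involving one column have total weight at most $b^2/16$, so the product in Theorem 2 is at least $\exp(-b^2n_l/8)$. The choice of $D$ gives $\exp(-b^2n_l/8)\le w_l/4$. Theorem 2 therefore applies and yields (3).

Now truncate $z$ to logarithmically many bits, changing each row by at most 1. Process the bit positions $t$ from last to first. Let $S$ consist of the coordinates that are odd multiples of $2^{-t}$, and add $2^{-t}\chi$ to them, using (3) with $b_t=\alpha/(4t^2)$. A row changes by at most $b_t$ times its current value plus $200\cdot2^{-t}b_t^{-3}$. We have $\prod_t(1+b_t)\le1+\alpha$ and $\prod_t(1-b_t)\ge1-\alpha$, and the additive terms sum to $O(\alpha^{-3})$. $\square$

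The second lemma is the weighted form of Kuhn's defective coloring [16, 17].

**Lemma 10.** *Given a digraph without loops and with nonnegative arc weights, we can color its vertices in NC with at most $k_0=O(\beta^{-6})$ colors so that each vertex sends at most a $\beta$ fraction of its outgoing weight to vertices of its own color.*

*Proof.* Start with distinct colors and put $t_0=\lceil1/\beta\rceil+1\ge41$. If the colors have $t'$ bits, let $t=\max\{t',t_0\}$. View the colors as polynomials of degree less than $t$ modulo a prime in $[t^3,2t^3]$. Each vertex picks a point that minimizes the weight of its arcs to differently colored vertices whose polynomial agrees with its own at that point. By averaging, this is at most a $1/t^2$ fraction of its outgoing weight. Its new color is the point together with the value of its polynomial there.

There are at most $4t^6$ new colors, so $t$ decreases until it equals $t_0$. We stop after the step with $t=t_0$. The fractions add up to at most $\sum_{t\ge t_0}t^{-2}\le\beta$. $\square$

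We can now fix the constants:
$$\gamma=\min\Big\{\beta^3,\ \frac{\beta^2\eta}{32k_0K(\beta/(4k_0))}\Big\},\qquad u=\frac{\beta\gamma}{2K(\beta)},\qquad\zeta=\frac{\beta u}{10}.$$
Each of them is at least a fixed power of $\sigma$.

### 4.2 Grouping the Critical Machines

**Proposition 11.** *We can find in RNC disjoint groups $G$ of critical machines, each with $y(G)\ge\eta/4$, that have the following property. Let $c\in[0,1]^m$ satisfy*

- *$c(G)\ge(1+\beta)y(G)$ for every group $G$, and*
- *$c_i=\min\{1,(1+\beta)y_i\}$ for every noncritical machine $i$.*

*Then some fractional matching covers all the long jobs and puts at most $c_i$ on machine $i$.*

*Proof.* Round $y$ down to multiples of $1/N_1$, where $N_1=\lceil2m/\eta\rceil$. Among the maximum fractional matchings with these machine capacities and with values in $\frac1{N_1}\mathbb Z$, find one of minimum cost for random integer edge costs. Call it $a$. It leaves a total of at most $\zeta+m/N_1\le\eta$ of the long jobs uncovered.

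When the other costs are fixed, the optimum has at most $N_1$ breakpoints as a function of one edge cost. As in [21], a polynomial range of costs therefore makes $a$ unique with high probability. Its support is then a forest, since a cycle could be rotated in both directions.

Root every tree that contains a job at a job. Delete the edge from a job to its parent whenever its value is less than $\eta$. Each resulting tree has at most one job that lost its parent edge, namely its root. List the critical machines in depth-first order, tree after tree. Using prefix sums, cut the list into consecutive segments of $y$-weight between $\eta/4$ and $\eta/2$, except that the last may be lighter. This is possible because $\gamma\le\eta/8$. The segments of weight at least $\eta/4$ are the groups.

By Hall's condition, it suffices to prove $c(V)\ge|X|$ for every set $X$ of long jobs, where $V$ is its neighborhood in the pruned forest. We may assume that $X\cup V$ is connected. Let $t$ be the number of jobs outside $X$ whose parent is in $V$. Each of them puts at least $\eta$ on $V$. Hence
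$$y(V)\ge|X|-2\eta+t\eta .$$
The set $X\cup V$ is a complete subtree with $t$ complete subtrees removed. Its critical machines thus form at most $t+1$ intervals of the list. Apart from weight at most $\eta$ per interval, they form whole groups.

Let $h$ be the number of noncritical machines in $V$ with $c_i=1$. Then
$$c(V)\ge h+(1+\beta)\big(y(V)-h-(t+1)\eta\big)\ge h+(1+\beta)(|X|-h-3\eta).$$
If $|X|\le h$ there is nothing to prove. Otherwise the integer $|X|-h$ is at least 1, and $3\eta(1+\beta)\le\beta$ gives $c(V)\ge|X|$. $\square$

### 4.3 Choosing the Evictions

Put $\rho=g-4\beta$. For a critical machine $i$, a short job $j$ and a machine $d\ne i$, define
$$\pi_{ijd}=\frac{y_i}{\Phi_i}\,x_{ij}\,\min\{1-x_{ij},\,y_i/\beta\}\,\frac{x_{dj}}{1-x_{ij}} .$$
We take $\pi_{ijd}=0$ if $y_i=0$, if $x_{ij}=1$, if $d=i$, or if $i$ is not critical. Let
$$\varphi_{id}=\sum_jp_j\pi_{ijd},\qquad\lambda_d=\sum_i\varphi_{id}.$$
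For critical $i$ we have $\sum_d\varphi_{id}=y_i$. Proposition 6 b) gives
$$\sum_i\pi_{ijd}\le\frac{x_{dj}}\rho,\qquad\sum_d\pi_{ijd}\le\frac{x_{ij}\,y_i}{\beta\rho}.\tag{4}$$
Call a machine $d$ *fragile* if it is critical and $\lambda_d\le\gamma$.

**Proposition 12.** *We can find in RNC multipliers $\mu_{id}\ge0$, zero for noncritical $i$, such that the quantities $H_i=\sum_d\mu_{id}\varphi_{id}$ and $I_d=\sum_i\mu_{id}\varphi_{id}$ satisfy the following:*

*a) $H(G)\ge(1-6\beta)y(G)$ for every group $G$;*

*b) for all $i$ and $d$, either $H_i=0$ or $H_i\ge u$, and $\mu_{id}\,y_i\le\beta^2$;*

*c) $I_d\le(1+\beta)\lambda_d+\beta\gamma$ if $d$ is not fragile;*

*d) if $d$ is fragile then $I_d\le\beta$, and at least one of $H_d$ and $I_d$ is zero.*

*Proof.* *Closing machines.* For each fragile machine $d$ introduce a variable $Z_d$, where $Z_d=1$ will mean that $d$ is closed to long jobs. Set $Z_d=0$ for the other machines. Color the machines by Lemma 10 with weights $\varphi$. Define
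$$m_{id}(Z)=\begin{cases}1&\text{if $d$ is not fragile,}\\ Z_d/\beta&\text{if $d$ is fragile and its color differs from that of $i$,}\\ 0&\text{otherwise,}\end{cases}$$
and
$$h_i(Z)=\sum_dm_{id}(Z)\varphi_{id},\qquad F_G(Z)=\sum_{i\in G}(1-Z_i)h_i(Z).$$
Start with $Z_d=\beta$ on the fragile machines, so that $F_G\ge(1-\beta)^2y(G)$.

Round the variables to 0 or 1, one color at a time. With the other colors fixed, $F_G$ has the form
$$\text{constant}+\sum_dA_{Gd}Z_d-\sum_{i\in G}h_iZ_i .$$
Both sums run over the fragile machines of the current color. The coefficients do not depend on these variables, and
$$0\le A_{Gd}\le\sum_{i\in G}\varphi_{id}/\beta,\qquad0\le h_i\le y_i/\beta .$$
Make each of the two sums a row of a matrix. Before the rounding, both rows of $G$ have value at most $y(G)$. Over all groups, column $d$ sums to at most $(\lambda_d+y_d)/\beta\le2\gamma/\beta$.

Apply Lemma 9 with $\alpha=\beta/(4k_0)$. Over all the colors, $F_G$ decreases by at most
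$$\tfrac12\beta\,y(G)+4k_0K(\alpha)\gamma/\beta\le\beta\,y(G).$$
At the end, call a critical machine a *candidate* if $Z_i=0$ and $h_i\ge\beta y_i>0$. The candidates in $G$ have total $h$ at least $(1-4\beta)y(G)$.

*Concentrating the evictions.* Put $X_i=0$ for the machines that are not candidates, and $X_i=1$ for the candidates with $h_i\ge u$. For each remaining candidate form a column with entry $u$ in the row of its group, if it has one, and entry $u\,m_{id}\varphi_{id}/h_i$ in a row for each machine $d$. The column sums are at most $2u$.

Apply Lemma 9 to the vector $(h_i/u)$ with $\alpha=\beta$. The additive error is $2K(\beta)u=\beta\gamma$. Put $X_i=u/h_i$ if coordinate $i$ is rounded to 1, and $X_i=0$ otherwise. Finally let $\mu_{id}=X_im_{id}$, so that $H_i=X_ih_i$.

The group rows give a), and the machine rows give c). For b), note that $\mu_{id}y_i\le\max\{\gamma/\beta,\,u/\beta^2\}\le\beta^2$. For d), a fragile machine with $Z_d=0$ has $I_d=0$. One with $Z_d=1$ has $H_d=0$ and $I_d\le(1+\beta)\gamma/\beta+\beta\gamma\le\beta$. $\square$

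### 4.4 The Schedule

**Theorem 13.** *There is an absolute constant $c_1$ such that, for every fixed rational $\sigma\in(0,1/2]$, the following can be done in RNC. Given an instance of Restricted Assignment, a target $T\ge\mathrm{OPT}$, and $g\in[1/2,1]$ such that no processing time lies in $((g-\sigma)T,gT]$, find a schedule of makespan at most $(2-\sigma^{c_1})T$.*

*Proof.* Put $g_1=g-5\beta$ and $g_2=g-7\beta$. We first move the fraction $g_1\pi_{ijd}$ of job $j$ backwards, from $d$ to $i$, which makes room on the destinations. We then move the fraction $g_2\mu_{id}\pi_{ijd}$ from $i$ to $d$. The result is
$$x'_{kj}=x_{kj}+\sum_i(g_2\mu_{ik}-g_1)\pi_{ijk}-\sum_d(g_2\mu_{kd}-g_1)\pi_{kjd}.$$
Every job keeps total 1 and stays on eligible machines. By (4) and Proposition 12 b),
$$x'_{kj}\ge x_{kj}\,(1-g_1/\rho-\beta/\rho)=0 .$$
So $x'$ is an assignment.

Let $c_i=(1+9\beta)H_i$ for the critical machines, and $c_i=\min\{1,(1+\beta)y_i\}$ for the others. Since $H_i\le\beta^2$, all $c_i$ are at most 1. Since $(1+9\beta)(1-6\beta)\ge1+\beta$, Proposition 11 applies. We may therefore use Proposition 4 with $(x',c)$. It remains to bound the loads.

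*Noncritical machines.* By Proposition 12 c),
$$s_i(x')=s_i(x)+g_2I_i-g_1\lambda_i\le s_i(x)+\beta\gamma .$$
Also $\theta c_i\le(\theta+\beta)y_i=(g-19\beta)y_i$. If $y_i>\gamma$, Proposition 6 a) gives $s_i(x')+\theta c_i\le1+7\zeta-17\beta\gamma$. Otherwise $s_i(x)<1-\beta$, and $s_i(x')+\theta c_i\le1-\beta+2\gamma$. Both bounds are at most $1-3\beta u$.

*Critical machines.* By Proposition 6 a),
$$s_i(x')=s_i(x)+g_1y_i-g_2H_i+(g_2I_i-g_1\lambda_i)\le1+7\zeta-g_2H_i+(g_2I_i-g_1\lambda_i).$$
If $i$ is not fragile, then $\lambda_i>\gamma$. Hence $I_i\le(1+2\beta)\lambda_i$, and the last term is at most 0. If $i$ is fragile, Proposition 12 d) shows that this term is at most $\beta$, and at most 0 when $H_i>0$.

Thus, if $H_i>0$,
$$s_i(x')+\theta c_i\le1+7\zeta-(g_2-\theta-9\beta)H_i=1+7\zeta-4\beta H_i\le1-3\beta u .$$
If $H_i=0$, then $c_i=0$ and $\theta+s_i(x')\le2-\sigma+7\zeta+\beta\le2-3\beta u$.

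By Proposition 4 all loads are at most $2-3\beta u$. With the true sizes they are at most $2-2\beta u$. Finally, $2\beta u\ge\sigma^{c_1}$ for an absolute constant $c_1$. $\square$

**Corollary 14.** *For every fixed $k$, there is an RNC algorithm of ratio $2-\frac12(2k+2)^{-c_1}$ for the instances of Restricted Assignment in which at most $k$ distinct processing times exceed $p_{\max}/2$.*

*Proof.* Put $\sigma=1/(2k+2)$ and $\delta=\sigma^{c_1}$. Since $p_{\max}\le\mathrm{OPT}\le np_{\max}$, one of $O(\log n)$ values of $T$ lies in $[\mathrm{OPT},(1+\delta/4)\mathrm{OPT}]$. Split $(T/2,T]$ into $k+1$ equal intervals. One of them contains no processing time. Run the algorithm of Theorem 13 for all these values of $T$ in parallel, stopping each run at its time bound, and return the best schedule found. Its makespan is at most $(2-\delta)(1+\delta/4)\mathrm{OPT}\le(2-\delta/2)\mathrm{OPT}$. $\square$

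## 5 Extension

### 5.1 Long Jobs with Unrelated Processing Times

The long jobs need not have the same size on all machines.

**Theorem 15.** *Fix a rational $\sigma\in(0,1/2]$. Suppose that we are given an instance of Scheduling Unrelated Parallel Machines, a target $T\ge\mathrm{OPT}$, and $g\in[1/2,1]$ such that each job $j$ is of one of two kinds:*

- *$p_{ij}\in\{p_j,\infty\}$ for all $i$, where $p_j\le(g-\sigma)T$;*
- *$p_{ij}>gT$ for all $i$.*

*Then a schedule of makespan at most $(2-\sigma^{c_1})T$ can be found in RNC.*

*Proof.* Call the jobs of the second kind long, and let $M_j=\{i:p_{ij}\le T\}$. The sizes of the long jobs were used only twice. Proposition 5 needs them to exceed $gT$, and Proposition 4 needs them to be at most $T$ on eligible machines. Both conditions still hold. $\square$

Some restriction on the jobs is needed here, since the conditional hardness result of [3] holds for unrelated machines with only two finite processing times.

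## 6 Conclusions

We have obtained a parallel approximation ratio below 2 for Restricted Assignment on any number of machines, provided that the job sizes have a gap of fixed relative length ending between $T/2$ and $T$. The algorithm is randomized. The improvement over 2 is very small, and we have not tried to optimize it.

We have not proved such a ratio for arbitrary job sizes. The gap lets a long job evict volume close to $g$ in the linear program while it is charged only $\theta$ in Proposition 4, and this difference pays for all the errors in Section 4. Whether the gap can be dispensed with in RNC remains open.
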